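\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sm}{\mathcal{X}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
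\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}

\title{Simulating Gaussian random fields on arbitrarily large domains: the limiting error of the central limit approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Many algorithms simulate a Gaussian random field by adding and rescaling $p$ independent copies of a basic field. We measure their error by the root mean square difference per location under the best coupling with the Gaussian field, in the worst case over all finite domains. For every centered, strictly stationary basic field $Z$ on $\Z^d$ with finite variance, we obtain the exact limit of this error as $p\to\infty$. When $Z$ has a spectral density $f$, the squared limit is $2\int(f-\sqrt{ff_*})$, where $f_*$ is the spectral density of $Z-\E[Z\mid\Pi]$ and $\Pi$ is the $\sigma$-field of zero-entropy events. In that case the central limit theorem is uniform in the domain if and only if $\E[Z\mid\Pi]=0$. No mixing, ergodicity or higher moment is assumed. We also extend Barron's entropic central limit theorem to stationary fields: if the entropy rate of the sum is finite for some $p$, it converges to $\frac12\int\ln(2\pi e f_*)$, which can be less than the Gaussian value. The results are applied to Gneiting-type covariances that vanish at large spatial lags and whose temporal variogram has infinite absolutely continuous spectral mass. The spectral and substitution algorithms then have the largest possible error for every $p$. At finitely many fixed sites, substitution converges uniformly in the time horizon and the spectral algorithm does not. A construction by moving kernels converges uniformly in both space and time.
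\bigskip

\noindent\emph{Keywords:} central limit theorem; Ornstein distance; Pinsker $\sigma$-field; entropy rate; substitution random field.

\section{Introduction}
\label{sec:intro}

Environmental applications call for simulations of Gaussian random fields at millions of locations. A standard way to produce them is to find a basic field that is easy to simulate and has the required covariance, and to let the central limit theorem do the rest. The spectral method \citep{Shinozuka1971}, the turning bands method \citep{Matheron1973} and the dilution and tessellation methods \citep{Lantuejoul2002} all work in this way. So do the two algorithms of \cite{Allard2020} for the space-time covariances of \cite{Gneiting2002}. For a fixed number of copies, the cost of evaluating the sum grows linearly with the number of locations. This work asks whether the number of copies can be kept fixed as the domain grows.

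Throughout, $Z$ is a centered, strictly stationary random field with finite variance, and $Z_1,Z_2,\dots$ are independent copies of it. We put
\begin{equation}
S_pZ=\frac{Z_1+\dots+Z_p}{\sqrt p},
\end{equation}
and we write $G_Z$ for the centered Gaussian field with the covariance of $Z$. Vectors are set in bold. Two fields $Z$ and $Z'$ are compared on a finite set $\Lambda$ of locations, and then on all such sets, by
\begin{equation}
\Delta_\Lambda(Z,Z')^2=\min\ \frac1{|\Lambda|}\sum_{\bx\in\Lambda}\E\,|Z(\bx)-Z'(\bx)|^2,
\qquad \Delta(Z,Z')=\sup_\Lambda\Delta_\Lambda(Z,Z'),
\label{eq:Delta}
\end{equation}
where the minimum is over all couplings. Thus $\Delta_\Lambda$ is the quadratic Wasserstein distance $W_2$ divided by $|\Lambda|^{1/2}$, and $\Delta$ is the quadratic version of Ornstein's distance \citep{Gray1975}. It bounds the error in distribution of every statistic that is $1$-Lipschitz for the root mean square norm, whatever the domain. We say that the central limit theorem is \emph{uniform} for $Z$ if $\Delta(S_pZ,G_Z)\to0$.

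In geostatistics, $p$ is usually chosen from moments or from the Berry--Esseen inequality for one variable at a time \citep{Lantuejoul2002,Alegria2020}. Guarantees on the joint distribution at $n$ locations let $p$ grow with $n$, as in \cite{Stephenson2022} for cosine waves. For an uncorrelated field with bounded values, the Wasserstein bounds of \cite{Zhai2018}, \cite{Eldan2020} and \cite{Bonis2020} give $\Delta_\Lambda$ of order $\sqrt{n/p}$ at best. Bounds based on fourth moments have recently been refined \citep{Fang2026,Ruan2026}, but moments of a fixed order cannot decide uniformity (Section~\ref{sec:examples}). \cite{Courtade2019} obtain a bound per coordinate that is free of $n$ under a Poincar\'e inequality, a sufficient condition that excludes all discrete fields. On the side of entropy, the central limit theorem of \cite{Barron1986} and its refinements \citep{Artstein2004,Johnson2004,Deng2026} concern random variables and vectors. We know of no earlier necessary and sufficient condition for stationary fields, for either $\Delta$ or the entropy rate, and of no formula for the limits when convergence to the Gaussian field fails.

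We give such conditions and formulas. When $Z$ has a spectral density, the only obstruction is the part of $Z$ that has zero entropy. The sum of $p$ copies of that part still has zero entropy, and no stationary coupling can correlate it with the target. The main point is the converse: all the rest of $Z$ becomes Gaussian uniformly in the domain, however strong its dependence.

Section~\ref{sec:theory} gathers the background. Section~\ref{sec:error} gives the limiting error, and Section~\ref{sec:entropy} gives the limits of the entropy rate and of the optimal filtering error. Section~\ref{sec:gneiting} treats Gneiting-type covariances. Sections~\ref{sec:discussion} and~\ref{sec:conclusions} discuss the scope of the results and what remains open. The longer proofs are in the appendices.

\section{Theoretical background}
\label{sec:theory}

\subsection{Stationary fields and spectral measures}

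A \emph{system} is a standard probability space $(E,\cF,P)$ on which $\Z^d$ acts by measure-preserving maps $\theta_{\bx}$. It need not be ergodic. A real variable $\xi\in L^2$, with norm $\|\xi\|$, is identified with the field $\xi(\bx)=\xi\circ\theta_{\bx}$. Every strictly stationary field with finite variance arises in this way, for instance on its path space. An \emph{extension} of a system is a larger system that contains it as an invariant sub-$\sigma$-field. Two extensions of one system can be \emph{glued} into a common extension, in which they are conditionally independent given that system \citep{Glasner2003}. A \emph{white noise} is a field of independent standard Gaussian variables.

The spectral measure $F_\xi$ is the measure on the $d$-dimensional torus with Fourier coefficients $\E[\xi\,\xi(\bx)]$. Spectral densities refer to the uniform probability $d\bomega$. The affinity of two finite measures is
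\[
\cA(F,F')=\int\Bigl(\frac{dF}{d\nu}\,\frac{dF'}{d\nu}\Bigr)^{1/2}d\nu ,
\]
where $\nu$ is any measure dominating both. We use three standard consequences of the spectral theorem.
\begin{itemize}
\item[(S1)] $|\E[\xi\eta]|\le\cA(F_\xi,F_\eta)$. In particular, variables with mutually singular spectral measures are orthogonal.
\item[(S2)] A bounded, real, even Borel function $a$ defines a linear filter $\xi\mapsto a*\xi$ of norm at most $\sup|a|$. The variable $a*\xi$ lies in the closed span of the $\xi(\bx)$, has spectral measure $a^2F_\xi$, and satisfies $\E[\xi\,(a*\xi)]=\int a\,dF_\xi$.
\item[(S3)] If $\eta$ is the projection of $\xi$ on a closed invariant subspace, then $F_\xi=F_\eta+F_{\xi-\eta}$. The variables that have a spectral density form a closed subspace.
\end{itemize}

\subsection{Stationary couplings}

Let $\Lambda_L=\{1,\dots,L\}^d$. The next fact is due to \cite{Gray1975}; see \cite{Ruschendorf2012} for fields. We recall its short proof.

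\begin{proposition}
\label{prop:coupling}
For stationary fields on $\Z^d$ with finite variance,
\[
\Delta(Z,Z')=\lim_{L\to\infty}\Delta_{\Lambda_L}(Z,Z')=\min\|Z-Z'\|,
\]
where the minimum is over all jointly stationary couplings.
\end{proposition}
\begin{proof}
A stationary coupling has the same error at every location, and this error bounds every $\Delta_\Lambda$. Conversely, extend an optimal coupling on $\Lambda_L$ to the whole fields, and shift it by a uniform point of $\Lambda_L$. The error at the origin is then $\Delta_{\Lambda_L}$. These couplings have fixed marginals, so they are tight, and their weak limits are stationary. By lower semicontinuity, one limit has error at most $\liminf_L\Delta_{\Lambda_L}$.
\end{proof}

For fields on $\R^d$, the supremum in \eqref{eq:Delta} runs over all finite subsets of $\R^d$. Write $\Delta^{(\delta)}$ for the distance between the restrictions to $\delta\Z^d$. If both fields have the same continuous covariance, rounding each location to the grid and using a stationary coupling there gives
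\begin{equation}
\Delta^{(\delta)}\le\Delta\le\Delta^{(\delta)}+2\sup_{|\bh|\le\delta\sqrt d}\|Z(\bh)-Z(\bzero)\|.
\label{eq:round}
\end{equation}
The last term depends only on the covariance and vanishes with $\delta$. This subsection applies equally to vector-valued fields.

\subsection{Information and the Pinsker $\sigma$-field}

We write $H$, $h$ and $I$ for Shannon entropy, differential entropy and mutual information. Let $\bX$ be a square integrable vector in $\R^n$ and $\bN$ an independent standard Gaussian vector. Put $\bY=\sqrt s\,\bX+\bN$ and $\mmse_{\bX}(s)=\E|\bX-\E[\bX\mid\bY]|^2$, a nonincreasing function of $s>0$. \cite{Guo2005} proved that
\begin{equation}
I_{\bX}(s):=I(\bX;\bY)=h(\bY)-h(\bN)=\frac12\int_0^s\mmse_{\bX}(u)\,du .
\label{eq:immse}
\end{equation}
Hence $I_{\bX}$ is concave and $I_{\bX}(s)\le s\,\E|\bX|^2/2$.

A vector $\bX$ is \emph{$M$-subgaussian} if $\E\exp\langle\bv,\bX\rangle\le\exp(M|\bv|^2/2)$ for all $\bv$. A field is $M$-subgaussian if its finite restrictions are. For such a vector and any random element $U$,
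\begin{equation}
\E\bigl|\E[\bX\mid U]\bigr|^2\le2M\,I(\bX;U).
\label{eq:sub}
\end{equation}
Indeed, by the Donsker--Varadhan inequality, the relative entropy of the conditional law of $\bX$ with respect to its law is at least $\langle\bv,\E[\bX\mid U]\rangle-M|\bv|^2/2$. One then optimizes in $\bv$ and averages.

A variable $\eta$ with finitely many values has the entropy rate $\bar H(\eta)=\lim L^{-d}H(\eta|_{\Lambda_L})$. Taking $U=\eta|_{\Lambda_L}$ in \eqref{eq:sub} and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}
|\E[\eta V]|\le\|\eta\|\sqrt{2M\bar H(\eta)}
\label{eq:key}
\end{equation}
for every $M$-subgaussian field $V$ on the same system.

The events $B$ such that $\bar H(1_B)=0$ form an invariant $\sigma$-field $\Pi$, the \emph{Pinsker $\sigma$-field} \citep{Glasner2003}. On the path space of a time series with finitely many values, it is the $\sigma$-field of the remote past \citep{Rokhlin1961}.

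Let $m_\xi(s)$ be the mean square error of the best estimator of $\xi(\bzero)$ from the whole field $\sqrt s\,\xi+N$, where $N$ is an independent white noise. By martingale convergence, $L^{-d}\mmse_{\xi|_{\Lambda_L}}(s)\to m_\xi(s)$. By \eqref{eq:immse} and dominated convergence,
\begin{equation}
\iota_\xi(s):=\lim_{L\to\infty}L^{-d}I_{\xi|_{\Lambda_L}}(s)=\frac12\int_0^sm_\xi(u)\,du\le\frac s2\|\xi\|^2 .
\label{eq:iota}
\end{equation}

\begin{lemma}
\label{lem:iota}
One has $\sqrt{\iota_{\xi+\eta}}\le\sqrt{\iota_\xi}+\sqrt{\iota_\eta}$. Moreover, $\iota_\xi\equiv0$ if and only if $\xi\in L^2(\Pi)$.
\end{lemma}
\begin{proof}
Let $0<a<1$. A noisy observation of $\bX+\bX'$ is the sum of $\sqrt s\,\bX+\sqrt a\,\bN$ and $\sqrt s\,\bX'+\sqrt{1-a}\,\bN'$, with independent noises. Data processing, subadditivity of $h$ and concavity give
\[
I_{\bX+\bX'}(s)\le I_{\bX}\Bigl(\frac sa\Bigr)+I_{\bX'}\Bigl(\frac s{1-a}\Bigr)\le\frac{I_{\bX}(s)}a+\frac{I_{\bX'}(s)}{1-a}.
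\]
Optimizing in $a$ proves the first claim. Together with \eqref{eq:iota}, it shows that $\iota_\xi(s)$ is continuous in $\xi\in L^2$. A simple $\Pi$-measurable variable has $\iota_\xi\le\bar H(\xi)=0$, so $\iota$ vanishes on $L^2(\Pi)$.

Conversely, let $\iota_\xi\equiv0$ and $\eta=1_{\{\xi\le c\}}$. Then $\bar H(\eta)\le\iota_\xi(s)+H(\eta\mid\xi+N/\sqrt s)$, where the conditioning is on the value at the origin only. As $s\to\infty$, $\E[\eta\mid\xi+N/\sqrt s]\to\eta$ in $L^2$, as one sees by approximating $\eta$ with bounded continuous functions of $\xi$. So the conditional entropy tends to zero, and $\{\xi\le c\}\in\Pi$ for all $c$.
\end{proof}

\section{The limiting error}
\label{sec:error}

\subsection{General formula}

Call $\xi\in L^2(\cF)$ a \emph{Gaussian image} if $\xi=\E[V\mid\cF]$, where $V$ is a centered stationary Gaussian field on some extension of the system.

\begin{lemma}
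\label{lem:linear}
If $\xi_1,\dots,\xi_m$ are Gaussian images, then $(\xi_1,\dots,\xi_m)=\E[\bV\mid\cF]$ for a centered stationary $\R^m$-valued Gaussian field $\bV$. In particular, the Gaussian images form a linear space.
\end{lemma}
\begin{proof}
Glue extensions carrying fields $U_i$ with $\xi_i=\E[U_i\mid\cF]$. Adjoin independent copies $U_i'$ of these fields and an independent, shift-invariant index $J$, uniform on $\{1,\dots,m\}$. Put $V_i=mU_i$ if $J=i$, and $V_i=mU_i'$ otherwise. Given $J$, the $V_i$ are independent Gaussian fields whose laws do not depend on $J$. Hence $\bV$ is Gaussian, and $\E[V_i\mid\cF]=\xi_i$.
\end{proof}

Let $\cH$ be the closure of this space. It is invariant, and its elements are centered. Let $Z^+$ be the orthogonal projection of $Z$ on $\cH$.

\begin{theorem}
\label{thm:general}
Let $Z$ be a centered, strictly stationary field on $\Z^d$ with finite variance, and let $G$ be any centered stationary Gaussian field. Then
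\begin{equation}
\lim_{p\to\infty}\Delta(S_pZ,G)^2=\inf_{p\ge1}\Delta(S_pZ,G)^2=\|Z\|^2+\|G\|^2-2\,\cA(F_{Z^+},F_G).
\label{eq:general}
\end{equation}
The central limit theorem is uniform for $Z$ if and only if $Z\in\cH$. It is also uniform for every vector-valued field whose components belong to $\cH$.
\end{theorem}

The proof is in Appendix~A. If $Z$ is Gaussian, then $Z^+=Z$ and \eqref{eq:general} reduces to the formula of \cite{Gray1975}.

\subsection{Fields with a spectral density}

When a spectral density exists, $Z^+$ can be described without any reference to Gaussian fields. Put
\[
Z^*=Z-\E[Z\mid\Pi].
\]

\begin{theorem}
\label{thm:density}
Let $Z$ be as in Theorem~\ref{thm:general}. Then $Z^*$ belongs to $\cH$ and has a spectral density $f_*$. If $Z$ has a spectral density $f$, then $Z^+=Z^*$, $f_*\le f$ and
\begin{equation}
\lim_{p\to\infty}\Delta(S_pZ,G_Z)^2=\inf_{p\ge1}\Delta(S_pZ,G_Z)^2=2\int\bigl(f-\sqrt{f\,f_*}\,\bigr)\,d\bomega .
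\label{eq:main}
\end{equation}
In that case the central limit theorem is uniform if and only if $\E[Z\mid\Pi]=0$. If instead $Z$ is $\Pi$-measurable, independent coupling is optimal for every $p$.
\end{theorem}

This is also proved in Appendix~A. The lower bound in \eqref{eq:main} reflects the disjointness of zero-entropy systems from independent ones \citep{Furstenberg1967,Glasner2000}, and the existence of $f_*$ goes back to \cite{Rokhlin1961} for $d=1$. What is new is that this bound is always reached. The formula carries over to unevenly spaced locations.

\begin{corollary}
Let $Z$ be a centered, strictly stationary field on $\R^d$ with covariance $\int_{\R^d}e^{i\langle\bomega,\bh\rangle}f(\bomega)\,d\bomega$. On the path space of its values at the dyadic points, all the lattices $2^{-j}\Z^d$ have the same Pinsker $\sigma$-field $\Pi$. With this $\Pi$, the limit of $\Delta(S_pZ,G_Z)^2$ is $2\int_{\R^d}(f-\sqrt{ff_*})\,d\bomega$.
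\end{corollary}
\begin{proof}
A finer lattice is a finite union of translates of a coarser one. By subadditivity, an indicator field has zero entropy rate on one exactly when it does on the other. The covariance of $Z$ is the sum of those of $Z^*$ and $Z-Z^*$. Both extend continuously to $\R^d$, so $Z^*$ has a spectral density $f_*\le f$. Apply Theorem~\ref{thm:density} on $2^{-j}\Z^d$, where the densities are the periodizations of $f$ and $f_*$. Restricted to the central period, these converge to $f$ and $f_*$ in $L^1(\R^d)$ as $j\to\infty$. The result follows from \eqref{eq:round}.
\end{proof}

The two extreme cases are often easy to recognize.

\begin{proposition}
\label{prop:tests}
Let $\xi\in L^2$.
\begin{enumerate}
\item Suppose that, conditionally on a shift-invariant random element $\Theta$, the spectral measure of $\xi$ is almost surely singular. Then $\xi$ is $\Pi$-measurable.
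\item Let $\cE$ be an invariant $\sigma$-field with $\E[\xi\mid\cE]=0$. Suppose that, for some integer $m\ge1$, the variables $\xi(\bx)$, $\bx\in m\Z^d$, are independent given $\cE$. Then $\E[\xi\mid\Pi]=0$. The same holds for $L^2$ limits of such variables.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Let $N$ be a white noise on an extension. Its law is ergodic, so it is still a white noise given $\Theta$. By (S1), $\E[\xi N\mid\Theta]=0$. Lemma~\ref{lem:white} in Appendix~A then shows that $\xi\in L^2(\Pi)$.

2. After truncating and recentering given $\cE$, we may assume that $|\xi|\le b$. Apply Hoeffding's lemma, given $\cE$, on each coset of $m\Z^d$, and H\"older's inequality across the $m^d$ cosets. This shows that the field $\xi$ is $m^db^2$-subgaussian. By \eqref{eq:key}, $\xi$ is orthogonal to every simple $\Pi$-measurable variable.
\end{proof}

\subsection{Illustrations}
\label{sec:examples}

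\paragraph{First example.} Consider a target with unit variance and a spectral density. Given its frequency, a cosine wave has a singular spectral measure. So does a turning band in dimension $d\ge2$, given its direction. By the first part of Proposition~\ref{prop:tests}, both methods have $\Delta(S_pZ,G_Z)=\sqrt2$ for every $p$.

\paragraph{Second example.} A centered, square integrable function of an i.i.d.\ field is a limit of centered functions of finitely many coordinates. By the second part of Proposition~\ref{prop:tests}, its central limit theorem is uniform. This covers Poisson dilution fields and Poisson--Voronoi mosaics sampled on a grid. Now let $Z'$ be such a field with unit variance, and let $Z''$ be an independent cosine wave with the same covariance. For $Z=\sqrt{1-a}\,Z'+\sqrt a\,Z''$ we get $f_*=(1-a)f$, and the squared error tends to $2-2\sqrt{1-a}$.

\paragraph{Third example.} Let $U_0,\dots,U_{m-1}$ be independent and uniform on $(0,1)$, let $Q$ be the standard Gaussian quantile function, and put
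\[
Z(x)=Q\bigl(U_0+U_1x+\dots+U_{m-1}x^{m-1}\bmod1\bigr),\qquad x\in\Z .
\]
A nonsingular integer matrix preserves the uniform law on the torus. Applying this to Vandermonde matrices shows that any $m$ values of $Z$ are independent standard Gaussian variables. However, the shift acts on $(U_0,\dots,U_{m-1})$ as a unipotent automorphism of the torus, which has zero entropy. So $\Delta(S_pZ,G_Z)=\sqrt2$ for every $p$, although $Z$ has the $m$-point distributions of a white noise.

\section{Entropy and filtering}
\label{sec:entropy}

The differential entropy rate of a field with finite variance is
\[
\bar h(Z)=\lim_{L\to\infty}L^{-d}h(Z|_{\Lambda_L})=\inf_LL^{-d}h(Z|_{\Lambda_L}),
\]
with $h=-\infty$ in the absence of a probability density. For a Gaussian field with spectral density $f$, it equals $\frac12\int\ln(2\pi ef)\,d\bomega$.

\cite{Barron1986} proved that the entropy of a normalized sum of i.i.d.\ random variables with finite variance converges to the Gaussian entropy as soon as it is finite at some stage. For fields, the same hypothesis gives convergence, but the limit may be different.

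\begin{theorem}
\label{thm:entropy}
Let $Z$ be a centered, strictly stationary field on $\Z^d$ with finite variance, and let $f_*$ be the spectral density of $Z-\E[Z\mid\Pi]$.
\begin{enumerate}
\item For every $s>0$,
\[
\lim_{p\to\infty}m_{S_pZ}(s)=\int\frac{f_*}{1+sf_*}\,d\bomega .
\]
\item If $\bar h(S_qZ)>-\infty$ for some $q$, then
\[
\lim_{p\to\infty}\bar h(S_pZ)=\frac12\int\ln(2\pi ef_*)\,d\bomega>-\infty .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~B. If $Z$ has a spectral density $f$, kriging $S_pZ$ from its values on $\Z^d$, observed with independent Gaussian errors of variance $1/s$, has error variance $\int f/(1+sf)\,d\bomega$ for every $p$. The first assertion therefore says how much the best nonlinear estimator gains over kriging on a simulated field. The second gives the limiting entropy deficit, $\frac12\int\ln(f/f_*)\,d\bomega$. Since $f_*\le f$, we obtain the following.

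\begin{corollary}
If $Z$ has a spectral density, these properties are equivalent:
\begin{itemize}
\item $\E[Z\mid\Pi]=0$;
\item the central limit theorem is uniform for $Z$;
\item for one, or for every, $s>0$, the optimal error $m_{S_pZ}(s)$ tends to the kriging variance.
\end{itemize}
If $\bar h(S_qZ)>-\infty$ for some $q$, they are also equivalent to $\bar h(S_pZ)\to\bar h(G_Z)$.
\end{corollary}

\section{Gneiting-type covariance functions}
\label{sec:gneiting}

\subsection{Three basic fields}

Let $\mu$ be a probability measure on $[0,\infty)$, and let $\gamma(u)=bu^2+\int(1-\cos ux)\,\sm(dx)$ be a continuous variogram on $\R$ with spectral measure $\sm$. The associated Gneiting-type covariance \citep{Gneiting2002,Zastavnyi2011} is
\begin{equation}
C(\bh,u)=\frac1{(1+\gamma(u))^{k/2}}\int\exp\Bigl(-\frac{r|\bh|^2}{1+\gamma(u)}\Bigr)\mu(dr),\qquad(\bh,u)\in\R^k\times\R .
\label{eq:C}
\end{equation}
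\cite{Allard2020} give two basic fields with this covariance, the spectral field and the substitution field:
\begin{align*}
Z_{\rm spec}(\bx,t)&=A\cos\bigl(\langle\bOmega,\bx\rangle+Tt+\Phi\bigr),\\
Z_{\rm sub}(\bx,t)&=A\cos\Bigl(\sqrt{2R}\,\langle\tilde{\bOmega},\bx\rangle+\frac{|\tilde{\bOmega}|}{\sqrt2}\,W(t)+\Phi\Bigr).
\end{align*}
Here $A$ is a Rayleigh amplitude with $\E A^2=2$, $\Phi$ is a uniform phase, and $(\bOmega,T)$ follows the spectral measure of $C$. Further, $R$ has law $\mu$, $\tilde{\bOmega}$ is standard Gaussian in $\R^k$, and $W$ is a centered Gaussian process whose increments at lag $u$ have variance $2\gamma(u)$. These ingredients are independent.

A third field is obtained by letting $W$ displace local kernels. Let $(\by_i)$ be a unit-intensity Poisson process on $\R^k$, independent of $R$. Give each point an independent fair sign $\varepsilon_i$ and an independent process $\bW_i$, whose $k$ components are independent copies of $W$. Put
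\begin{equation}
Z_{\rm ker}(\bx,t)=\sum_i\varepsilon_i\,g\bigl(2\sqrt R\,\bx-\by_i-\bW_i(t)\bigr),\qquad g(\by)=\pi^{-k/4}e^{-|\by|^2/2}.
\label{eq:ker}
\end{equation}
The trajectories $\by_i+\bW_i(\cdot)$ form a Poisson process. Its intensity depends only on the increments of $W$ and is invariant under shifts in space and time, so $Z_{\rm ker}$ is strictly stationary. Since $\int g(\by)g(\by+\bv)\,d\by=e^{-|\bv|^2/4}$, its covariance is
\[
\E\exp\Bigl(-\tfrac14\bigl|2\sqrt R\,\bh-\sqrt{2\gamma(u)}\,\bN\bigr|^2\Bigr)=C(\bh,u).
\]
The ingredients of \eqref{eq:ker} are classical. Moving kernels appear in the rainfall model of \cite{Cox1988}, whose covariance is related to Gneiting's by \cite{Schlather2010}. Stationary systems of Gaussian trajectories are studied by \cite{Kabluchko2010}.

\subsection{Comparison}

\begin{theorem}
\label{thm:gneiting}
Assume that $\mu(\{0\})=0$ and that the absolutely continuous part of $\sm$ has infinite mass. Let $G$ be the centered Gaussian field with covariance \eqref{eq:C}.
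\begin{enumerate}
\item On $\R^k\times\R$, $\Delta(S_pZ_{\rm spec},G)=\Delta(S_pZ_{\rm sub},G)=\sqrt2$ for every $p$.
\item Fix finitely many sites and regard the fields as vector-valued processes in time. The central limit theorem is then uniform for $Z_{\rm sub}$. For $Z_{\rm spec}$, the time series at each site stays at distance $\sqrt2$ from the Gaussian one for every $p$.
\item On $\R^k\times\R$, $\Delta(S_pZ_{\rm ker},G)\to0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~C. When $\sm$ is absolutely continuous and $b=0$, the hypothesis is the condition for $C$ to have a spectral density in Theorem~2 of \cite{Allard2020}. It holds for all the variograms in their Table~1, and for $\gamma(u)=(1+|u|^\alpha)^\beta-1$ with $0<\alpha\le2$, $0<\beta\le1$ and $\alpha\beta<2$.

\section{Discussion}
\label{sec:discussion}

\subsection{What the distance measures}

On a fixed finite domain, all these methods converge as $p\to\infty$. The value $\sqrt2$ in Theorem~\ref{thm:gneiting} is therefore compatible with the good reproduction of variograms reported by \cite{Allard2020}. It says that, for any given $p$, on a large enough domain no coupling with the target does noticeably better than independence. The theorem also separates two algorithms that have the same covariance and the same marginal distribution. For long series at a fixed network of stations, the number of substitution fields can be chosen independently of the length of the series, and the number of spectral waves cannot.

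\subsection{Absence of a universal rate}

The convergence in Theorem~\ref{thm:density} can be arbitrarily slow, even for uncorrelated signs. Draw $J$ with $P(J=j)=2^{-j}$, $j\ge1$. Given $J=j$, cut $\Z$ into blocks of length $n_j$, a power of two, with a uniform offset. Fill each block independently with a uniformly chosen row of a Hadamard matrix, multiplied by a fair sign. Proposition~\ref{prop:tests}, applied to $Z1_{\{J\le j\}}$, gives $\E[Z\mid\Pi]=0$.

On the other hand, $S_p(Z1_{\{J=j\}})$ has entropy rate at most $p\ln(2n_j)/n_j$. The rest of $S_pZ$ has norm $(1-2^{-j})^{1/2}$. Hence \eqref{eq:key} gives
\[
\Delta(S_pZ,G_Z)^2\ge2^{-j}-2\sqrt{2p\ln(2n_j)/n_j}.
\]
If $n_j$ grows fast enough, this exceeds any prescribed sequence tending to zero for infinitely many $p$. A uniform Berry--Esseen rate thus needs an assumption beyond boundedness and the covariance.

\section{Conclusions and Perspectives}
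\label{sec:conclusions}

We have determined the limit of the central limit error, uniformly over domains, for every centered stationary basic field on $\Z^d$ with finite variance. When a spectral density exists, this limit is an explicit function of $f$ and $f_*$. The same density $f_*$ gives the limiting filtering error and, under Barron's finiteness condition, the limiting entropy rate. For such targets, a basic field meant to be used with a fixed number of copies should be designed so that $\E[Z\mid\Pi]=0$.

Two questions remain. First, Theorem~\ref{thm:general} covers singular spectral measures, but we have no intrinsic description of the singular part of $\cH$. Second, Theorem~\ref{thm:gneiting} controls the number of copies of $Z_{\rm ker}$ and not their cost. An implementation must discard distant kernels and keep those that enter the domain during the simulated period, and we do not claim that this can be done in linear time.

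\appendix

\section{Proofs for the limiting error}

\subsection{Two finite-dimensional lemmas}

The first lemma compares a sum of $p$ copies with one copy observed at a lower signal-to-noise ratio. Its proof draws on the projection method of \cite{Johnson2004} and on Hermite expansions in the smoothing noise, a device also used by \cite{Bonis2020} and \cite{Ruan2026}.

\begin{lemma}
\label{lem:snr}
Let $\bX$ be a centered vector in $\R^n$ with covariance matrix $\Sigma$, and let $\bG\sim\mathcal N(\bzero,\Sigma)$. For $s>0$ and $t=s/\sqrt p$,
\[
\mmse_{\bG}(s)-\mmse_{S_p\bX}(s)\le\E\bigl|\E[\bX\mid\sqrt t\,\bX+\bN]\bigr|^2 .
\]
\end{lemma}
\begin{proof}
Put $\bS=S_p\bX$ and $\bY=\sqrt s\,\bS+\bN$. Let $\br$ be $\E[\bS\mid\bY]$ minus the best linear estimator of $\bS$ from $\bY$. The left-hand side equals $\E|\br|^2$. Since $\br$ is a function of $\bY$ with $\E[\br\bY^\top]=0$,
\begin{equation}
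\E[\br\bS^\top]=\E[\br\br^\top],\qquad\E[\br\bN^\top]=-\sqrt s\,\E[\br\br^\top].
\label{eq:r}
\end{equation}

Put $\rho=p^{-1/4}$ and write $\bN=\rho\bN'+\sqrt{1-\rho^2}\,\bN''$, with independent standard Gaussian vectors. Define $\bphi_j=\E[\bX_j\mid\sqrt t\,\bX_j+\bN']$, using the same $\bN'$ for all $j$. Because $\rho\sqrt t=\sqrt{s/p}$, the vector $\bY-\rho(\sqrt t\,\bX_j+\bN')$ is independent of $(\bX_j,\bN')$. Therefore $\E\langle\bX_j,\br\rangle=\E\langle\bphi_j,\br\rangle$.

Given $\bN'$, the $\bphi_j$ are i.i.d., with a mean $\bPsi$ that is a function of $\bN'$. Put $\bV_1=p^{-1/2}\sum_j(\bphi_j-\bPsi)$, so that $\E|\bV_1|^2=\E|\bphi_1|^2-\E|\bPsi|^2$. As $\br$ is a function of $(\bS,\bN)$, the first identity in \eqref{eq:r} gives
\[
\E|\br|^2=\E\langle\bV_1,\br\rangle+\sqrt p\;\E\bigl\langle\E[\bPsi\mid\bN],\br\bigr\rangle .
\]

Expand $\bPsi$ in Hermite polynomials of $\bN'$. The constant term is zero, and the linear term is $B\bN'$, where
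\[
B=\E[\bphi_1(\sqrt t\,\bX_1+\bN')^\top]-\sqrt t\,\E[\bphi_1\bX_1^\top]=\sqrt t\,\bigl(\Sigma-\E[\bphi_1\bphi_1^\top]\bigr)
\]
is positive semidefinite. Conditioning on $\bN$ replaces $\bN'$ by $\bN$ and multiplies the term of degree $\ell$ by $\rho^\ell$. Hence
\[
\sqrt p\;\E[\bPsi\mid\bN]=\sqrt p\,\rho B\bN+\bV_2,\qquad\E|\bV_2|^2\le p\rho^4\,\E|\bPsi|^2=\E|\bPsi|^2 .
\]
The second identity in \eqref{eq:r} shows that $\E\langle B\bN,\br\rangle\le0$. Also, $\bV_1$ has mean zero given $(\bN',\bN'')$, so it is orthogonal to $\bV_2$. Thus $\E|\br|^2\le\E\langle\bV_1+\bV_2,\br\rangle$ and $\E|\bV_1+\bV_2|^2\le\E|\bphi_1|^2$. The Cauchy--Schwarz inequality ends the proof.
\end{proof}

The second lemma must hold whatever the eigenvalues of the covariance, since Theorem~\ref{thm:general} allows singular spectral measures. Only the absence of $n$ in the bound matters, and the exponent has not been optimized. We use the inequality of \cite{Talagrand1996}: the squared distance $W_2^2$ from a law on $\R$ to $\mathcal N(0,1)$ is at most twice their relative entropy. The coordinatewise coupling in Step~2 is also taken from that paper.

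\begin{lemma}
\label{lem:clt}
Let $\bV$ be a centered Gaussian vector in $\R^n$, let $\bX=\E[\bV\mid\cG]$ for some $\sigma$-field $\cG$, and let $\bG$ be centered Gaussian with the covariance of $\bX$. Then
\[
W_2(S_p\bX,\bG)\le3p^{-1/12}\,(\E|\bV|^2)^{1/2}.
\]
\end{lemma}
\begin{proof}
After a rotation and the removal of null directions, $\bV$ has covariance $\Gamma=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n>0$. By Jensen's inequality, $\bX'=\Gamma^{-1/2}\bX$ is $1$-subgaussian and its covariance $\Sigma$ has norm at most one. Let $s\ge1$, $\bY=\sqrt s\,S_p\bX'+\bN$ and $\bY^G\sim\mathcal N(\bzero,\mathrm{Id}+s\Sigma)$.

\emph{Step 1.} Let $D_i$ be the relative entropy of the first $i$ coordinates of $\bY$ with respect to those of $\bY^G$, and put $D_0=0$. The covariances agree, so $D_i$ is the difference of the two differential entropies. Apply \eqref{eq:immse} and Lemma~\ref{lem:snr} to the first $i$ coordinates of $\bX'$. By \eqref{eq:sub} and \eqref{eq:immse}, the right-hand side in that lemma is at most $ti$. This gives
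\[
D_i\le\frac12\int_0^s\frac{ui}{\sqrt p}\,du=\frac{i\,s^2}{4\sqrt p}.
\]

\emph{Step 2.} Write $\mathrm{Id}+s\Sigma=KK^\top$ with $K$ lower triangular, and put $\bzeta=K^{-1}\bY$. The first $i$ coordinates of $\bzeta$ have relative entropy $D_i$ with respect to the standard Gaussian law. Let $\zeta_i'$ be the image of $\zeta_i$ under the increasing map that sends its conditional law, given $\zeta_1,\dots,\zeta_{i-1}$, to $\mathcal N(0,1)$. Then $\bzeta'$ is standard Gaussian. Talagrand's inequality and the chain rule give $\E(\zeta_i-\zeta_i')^2\le2(D_i-D_{i-1})$. Summing by parts, with $\lambda_{n+1}=0$,
\[
\E|\Gamma^{1/2}(\bzeta-\bzeta')|^2\le2\sum_{i=1}^n(\lambda_i-\lambda_{i+1})D_i\le\frac{s^2}{2\sqrt p}\,\tr\Gamma .
\]

\emph{Step 3.} Put $b_j=\frac12\ln\lambda_j$. Since $K$ is lower triangular, the entries of $\Gamma^{1/2}K\Gamma^{-1/2}$ are $K_{j\ell}\,e^{-|b_j-b_\ell|}$. This matrix is therefore the average of $U_\tau KU_\tau^{-1}$, where $U_\tau=\mathrm{diag}(e^{i\tau b_j})$ is unitary and $\tau$ is a standard Cauchy variable. Its squared norm is thus at most that of $K$, which is at most $1+s\le2s$. With the coupling $\bY^G=K\bzeta'$, we obtain
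\[
\E|\Gamma^{1/2}(\bY-\bY^G)|^2\le s^3p^{-1/2}\,\tr\Gamma .
\]
The vectors $s^{-1/2}\Gamma^{1/2}\bY$ and $s^{-1/2}\Gamma^{1/2}\bY^G$ are within $W_2$ distance $(\tr\Gamma/s)^{1/2}$ of $S_p\bX$ and $\bG$, respectively. So $W_2(S_p\bX,\bG)\le(sp^{-1/4}+2s^{-1/2})(\tr\Gamma)^{1/2}$. Take $s=p^{1/6}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\emph{Fields in $\cH$.} Let $\bxi$ have its components in $\cH$, and let $\bxi'$ be a vector of Gaussian images. By Lemma~\ref{lem:linear}, $\bxi'=\E[\bV\mid\cF]$. Applying Lemma~\ref{lem:clt} on each finite set gives $\Delta(S_p\bxi',G_{\bxi'})\le3p^{-1/12}\|\bV\|$.

Using the same copies of the system couples $S_p\bxi$ and $S_p\bxi'$ with error $\|\bxi-\bxi'\|$. The Gaussian field with the covariance of $(\bxi,\bxi')$ couples $G_{\bxi}$ and $G_{\bxi'}$ with the same error. Hence $\limsup_p\Delta(S_p\bxi,G_{\bxi})\le2\|\bxi-\bxi'\|$, which can be made arbitrarily small. This proves the last assertion of the theorem.

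\emph{Lower bound.} Take a stationary coupling of $S_pZ$ and $G$. Glue it, over the path space of $S_pZ$, to the product of $p$ copies $\cF_1,\dots,\cF_p$ of the system. For each $j$, $\E[G\mid\cF_j]$ is a Gaussian image in the $j$th copy, so $G$ is orthogonal to $Z_j-Z_j^+$. Since $Z^+$ is centered, $S_pZ^+$ has spectral measure $F_{Z^+}$. By (S1),
\[
\E[G\,S_pZ]=\E[G\,S_pZ^+]\le\cA(F_{Z^+},F_G).
\]
By Proposition~\ref{prop:coupling}, $\Delta(S_pZ,G)^2$ is at least the right-hand side of \eqref{eq:general}, for every $p$.

\emph{Upper bound.} By the first step, $S_pZ^+$ has a stationary coupling with a version $G^+$ of $G_{Z^+}$ whose error $\epsilon_p$ tends to zero. Glue this coupling to the product system. Let $w$ be an even version of the density, with respect to $F_{Z^+}$, of the part of $F_G$ that is absolutely continuous with respect to $F_{Z^+}$. Fix $M>0$ and put $a=\min(\sqrt w,M)$.

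Adjoin an independent centered Gaussian field $G'$ with spectral measure $F_G-a^2F_{Z^+}$. Then $a*G^++G'$ is a version of $G$. For this coupling, (S2) gives
\[
\E[G\,S_pZ]\ge\E[(a*S_pZ^+)\,S_pZ]-M\epsilon_p\|Z\|=\E[(a*Z^+)\,Z]-M\epsilon_p\|Z\| .
\]
Since $a*Z^+\in\cH$, the last expectation equals $\E[(a*Z^+)Z^+]=\int a\,dF_{Z^+}$. Let $p\to\infty$ and then $M\to\infty$. The integral tends to $\cA(F_{Z^+},F_G)$, which proves \eqref{eq:general}.

Finally, $\cA(F_{Z^+},F_Z)\le\|Z^+\|\,\|Z\|$. So for $G=G_Z$ the limit vanishes only if $Z^+=Z$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:density}}

\begin{lemma}
\label{lem:white}
For $\xi\in L^2$, the following are equivalent:
\begin{enumerate}
\item $\xi$ is $\Pi$-measurable;
\item on every extension, $\xi$ is orthogonal to every centered stationary Gaussian field with a spectral density;
\item on every extension, $\xi$ is orthogonal to every white noise.
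\end{enumerate}
\end{lemma}
\begin{proof}
A centered Gaussian field with spectral density at most $M$ is $M$-subgaussian. By \eqref{eq:key}, it is orthogonal to the simple $\Pi$-measurable variables, and hence to $L^2(\Pi)$. A Gaussian field with an unbounded density is an $L^2$ limit of such fields, by (S2). So 1 implies 2, and 2 clearly implies 3.

Assume 3 and fix $s>0$. Adjoin an independent white noise $N$, and put $Y=\sqrt s\,\xi+N$. Glue two copies of the resulting system over the field $Y$, and denote by $(\xi',N')$ the second copy of $(\xi,N)$. Then $N'$ is a white noise and $N'-N=\sqrt s\,(\xi-\xi')$. Conditional independence gives $\E[\xi\xi']=\|\E[\xi\mid Y]\|^2$, the conditioning being on the whole field. Hence
\[
0=\E[\xi\,(N'-N)]=\sqrt s\,\bigl(\|\xi\|^2-\|\E[\xi\mid Y]\|^2\bigr)=\sqrt s\;m_\xi(s).
\]
Thus $\iota_\xi\equiv0$ by \eqref{eq:iota}, and Lemma~\ref{lem:iota} gives 1.
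\end{proof}

By the lemma, the orthogonal complement of $L^2(\Pi)$ is the closed span of the variables $\E[N\mid\cF]$, where $N$ is a white noise on an extension. These are Gaussian images, and they have spectral densities by (S3). So $Z^*\in\cH$, and $Z^*$ has a spectral density.

Suppose now that $Z$ has a spectral density $f$. By (S3), $f_*\le f$, and $\E[Z\mid\Pi]$ has the density $f-f_*$. By (S2), any centered stationary Gaussian field on an extension is the sum of a Gaussian field with a spectral density and a field with a singular spectral measure. The variable $\E[Z\mid\Pi]$ is orthogonal to the first by Lemma~\ref{lem:white}, and to the second by (S1). It is therefore orthogonal to $\cH$, so $Z^+=Z^*$. Formula \eqref{eq:main} and its two extreme cases now follow from Theorem~\ref{thm:general}. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:entropy}}

The difference $S_pZ-S_pZ^*$ is a sum of $p$ variables for which $\iota\equiv0$. By Lemma~\ref{lem:iota}, $\iota_{S_pZ}=\iota_{S_pZ^*}$. Put $G^*=G_{Z^*}$. The same lemma, applied in an optimal stationary coupling, gives
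\[
\bigl|\iota_{S_pZ}(s)^{1/2}-\iota_{G^*}(s)^{1/2}\bigr|\le\sqrt{s/2}\;\Delta(S_pZ^*,G^*).
\]
This tends to zero by Theorems~\ref{thm:general} and~\ref{thm:density}. For a Gaussian field the best estimator is the Wiener filter, so $m_{G^*}(u)=\int f_*/(1+uf_*)\,d\bomega$. Therefore
\begin{equation}
2\,\iota_{S_pZ}(s)=\int_0^sm_{S_pZ}(u)\,du\longrightarrow\int_0^sm_{G^*}(u)\,du=\int\ln(1+sf_*)\,d\bomega
\label{eq:conv}
\end{equation}
for every $s$. The functions $m_{S_pZ}$ are nonincreasing and $m_{G^*}$ is continuous, so \eqref{eq:conv} implies the first assertion.

For the second, we remove the noise as \cite{Barron1986} does, expressing the argument through estimation errors as in \cite{Tulino2006}. Let $\bX$ be a centered, square integrable vector in $\R^n$. The entropy $h(\bX+\bN/\sqrt s)=I_{\bX}(s)+\frac n2\ln(2\pi e/s)$ is at least $h(\bX)$ and is nonincreasing in $s$. It tends to $h(\bX)$, because $h$ is upper semicontinuous under $L^2$ convergence. By \eqref{eq:immse},
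\begin{equation}
h(\bX+\bN/\sqrt s)-h(\bX)=\frac12\int_s^\infty\Bigl(\frac nu-\mmse_{\bX}(u)\Bigr)du\in[0,\infty].
\label{eq:gap}
\end{equation}
Moreover, $\mmse_{S_j\bX}\ge\mmse_{\bX}$. Indeed, from the $j$ separate observations $\sqrt u\,\bX_i+\bN_i$ one can form a noisy observation of $S_j\bX$, and the best estimator of $S_j\bX$ from all of them has error $\mmse_{\bX}(u)$.

For a field $\xi$, write $\bar h_s(\xi)=\bar h(\xi+N/\sqrt s)=\iota_\xi(s)+\frac12\ln(2\pi e/s)$. Apply the preceding facts to $\bX=S_qZ|_{\Lambda_L}$, whose entropy is finite, and let $L\to\infty$. For all $j\ge1$, we get $\bar h_s(S_{jq}Z)\ge\bar h_s(S_qZ)\ge\bar h(S_qZ)$ and, by \eqref{eq:gap},
\begin{equation}
0\le\bar h_s(S_{jq}Z)-\bar h(S_{jq}Z)\le\bar h_s(S_qZ)-\bar h(S_qZ).
\label{eq:unif}
\end{equation}
The right-hand side tends to zero as $s\to\infty$. This is because the entropy rate is an infimum over $L$, the limit in $s$ is also an infimum, and two infima commute.

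By \eqref{eq:conv}, $\bar h_s(S_{jq}Z)\to\frac12\int\ln\bigl(2\pi e(f_*+1/s)\bigr)d\bomega$ as $j\to\infty$. As $s\to\infty$, this integral decreases to $\frac12\int\ln(2\pi ef_*)\,d\bomega$, and it stays at least $\bar h(S_qZ)$. Since \eqref{eq:unif} is uniform in $j$, the second assertion holds along the multiples of $q$.

Adding an independent field cannot decrease the entropy rate, so $\bar h(S_pZ)+\frac12\ln p$ is nondecreasing in $p$. Comparing $p$ with the neighboring multiples of $q$ extends the convergence to all $p$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:gneiting}}

A change of mesh rescales $\mu$ and $\sm$ and preserves the hypotheses. By \eqref{eq:round}, it is enough to work on the integer grid.

Let $\sm'$ be the absolutely continuous part of $\sm$, restricted to $\{|x|>\epsilon\}$. Its mass $v$ is finite and tends to infinity as $\epsilon\to0$. The laws of $Z_{\rm sub}$ and $Z_{\rm ker}$ depend only on the increments of $W$. We may therefore take $W=W'+W''$ with independent Gaussian terms, where $W'$ is stationary with spectral measure $\sm'$ and variance $v$, and $W''$ carries the rest of the variogram. At integer times $W'$ has a spectral density, so it can be constructed as a moving average $W'(t)=\sum_\ell c_\ell N(t-\ell)$ of a white noise.

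The systems built below depend on $v$. Each of them extends the path space of the field under study, and its Pinsker $\sigma$-field contains that of the path space. An upper bound on $\|\E[Z\mid\Pi]\|$ in any of them is therefore valid on the path space.

\subsection{Moving kernels}

Let $\cE$ be generated by $R$ and by the Poisson process of signed trajectories $\by_i(t)=\by_i+\bW_i''(t)$. It is invariant. Given $\cE$, the noise vectors $\bN_i(t)$ that drive the $\bW_i'$ are independent. Let $\cG_j$ be generated by $\cE$ and by those $\bN_i(t)$ for which $|t|\le j$ and $|\by_i(t)|\le2\sqrt R\,j$. Since $R>0$, these $\sigma$-fields increase to the whole $\sigma$-field. Hence
\[
\xi_j=\E[Z_{\rm ker}\mid\cG_j]-\E[Z_{\rm ker}\mid\cE]\longrightarrow Z_{\rm ker}-\E[Z_{\rm ker}\mid\cE]\qquad\text{in }L^2 .
\]
Given $\cE$, the shifts of $\xi_j$ by the points of $(2j+1)\Z^{k+1}$ depend on disjoint sets of noise vectors. By the second part of Proposition~\ref{prop:tests}, the limit is orthogonal to $L^2(\Pi)$.

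The variable $\E[Z_{\rm ker}\mid\cE]$ is a sum like \eqref{eq:ker} along the trajectories $\by_i(t)$, with $g$ replaced by its convolution $g_v$ with $\mathcal N(\bzero,v\,\mathrm{Id})$. Thus
\[
\|\E[Z_{\rm ker}\mid\Pi]\|^2\le\|\E[Z_{\rm ker}\mid\cE]\|^2=\int g_v(\by)^2\,d\by=(1+v)^{-k/2}.
\]
Letting $v\to\infty$ gives $\E[Z_{\rm ker}\mid\Pi]=0$ on the path space. By Theorem~\ref{thm:density}, $Z_{\rm ker}\in\cH$, which proves the third assertion. It also follows that $C$, restricted to the grid, has a spectral density.

\subsection{Substitution at fixed sites}

Here only time shifts act. Put $a=|\tilde{\bOmega}|/\sqrt2$. Let $\cE$ be generated by $(A,R,\tilde{\bOmega})$ and by the phase process $aW''(t)+\Phi\bmod2\pi$. Given $(A,R,\tilde{\bOmega})$, this process is stationary, because $\Phi$ is uniform and $W''$ has stationary increments.

Let $\xi=Z_{\rm sub}(\bx,0)$ for one of the sites $\bx$. The variable $\xi-\E[\xi\mid\cE]$ is the $L^2$ limit of $\E[\xi\mid\cE,N(-j),\dots,N(j)]-\E[\xi\mid\cE]$. The second part of Proposition~\ref{prop:tests} applies again. Averaging over $W'(0)$ multiplies the cosine by $e^{-a^2v/2}$, so
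\[
\|\E[\xi\mid\Pi]\|^2\le\|\E[\xi\mid\cE]\|^2=\E\,e^{-a^2v}=(1+v)^{-k/2}.
\]
Letting $v\to\infty$ shows that every component belongs to $\cH$ on the path space of the vector-valued process. The last assertion of Theorem~\ref{thm:general} gives the uniform central limit theorem.

\subsection{The cases of maximal error}

Given $(\bOmega,T)$, the spectral measure of $Z_{\rm spec}$ is carried by at most two points, and so is that of its time series at one site. Given $(R,\tilde{\bOmega})$, the spectral measure of $Z_{\rm sub}$ is carried by the frequencies whose spatial part is $\pm\sqrt{2R}\,\tilde{\bOmega}$ modulo $2\pi$. All these sets are null. By the first part of Proposition~\ref{prop:tests}, the three fields are $\Pi$-measurable.

Their unconditional spectral measures have densities, by the end of Section~C.1. Theorem~\ref{thm:density} then gives the distance $\sqrt2$ on the grid for every $p$. Independent coupling shows that it is no larger on any other finite set. \hfill$\Box$

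\end{document}
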